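\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\title{Marked graphs that balance themselves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Millo and de Simone schedule a Marked Graph (MG) with balanced binary words, and reach this schedule through a guided initialization. This paper asks when firing As Soon As Possible (ASAP) reaches it unaided. The MGs are live and strongly connected, with unit latencies and a throughput $k/p<1$ in lowest terms. We characterize those whose ASAP executions all become balanced. When the critical cycles form one component and their lengths have greatest common divisor $p$, the periodic ASAP executions correspond to the ideal classes of a numerical semigroup, and one extra place eliminates all but the balanced one at no cost in throughput. Without these two assumptions, two places per critical component make every periodic ASAP execution balanced. For $1<k<p-1$, we also determine, up to a factor $h$ and an additive $O(p)$, how fast an MG with at most $h$ more places than transitions can balance itself. For fixed $h$, the best worst-case time has order $p^{1+1/h}$ for the worst $k$, and is $p^{1+1/(2^h-1)+o(1)}$ for almost all $k$.

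\medskip\noindent\textbf{Keywords:} marked graph, ASAP execution, balanced binary word, numerical semigroup, self-stabilization.
\end{abstract}

\tableofcontents

\section{Introduction}

A synchronous circuit whose components communicate over long wires can be modeled by a Marked Graph (MG). Firing every transition As Soon As Possible (ASAP) gives the best execution rate, but it does not settle how much storage is needed. The same MG usually has many periodic ASAP executions, which we call its \emph{regimes}. Tokens travel in bursts in some of them and are evenly spread in others.

Millo and de Simone \cite{MdS} single out the regime whose schedules are balanced binary words, because it needs the smallest places. To enter it, they solve an integer linear program and run a guided initialization, during which some firable transitions are held back. This initialization is made for one starting marking. If a transition stalls later on, the MG may fall into another regime and stay there.

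This suggests a question. \emph{Which MGs need no guidance, and what does it cost to turn a given MG into one of them?} We call an MG \emph{self-balancing} if its ASAP execution becomes balanced from every reachable marking. We answer the question for live and strongly connected MGs with unit latencies and a throughput $k/p<1$, written in lowest terms. The answer depends on the \emph{delay} $pM-kL$ of a cycle with $M$ tokens and $L$ places. A component of the union of the critical cycles is \emph{primitive} if its cycle lengths have greatest common divisor $p$.

\begin{itemize}
\item If there is one critical component and it is primitive, the regimes are the ideal classes of a numerical semigroup generated by delays. So they form a commutative monoid. Its identity maximizes all place sizes, and its absorbing element is the balanced regime (Theorem~\ref{thm_class}).
\item For $1<k<p-1$, an MG is self-balancing if and only if each critical component is primitive and meets a cycle of delay exactly $1$ (Theorem~\ref{thm_crit}).
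\item One extra place per primitive critical component, and two per other critical component, make an MG self-balancing at the same throughput (Theorems~\ref{thm_one} and~\ref{thm_several}).
\item More places give faster convergence. For $1<k<p-1$, we find the best time achievable with at most $h$ more places than transitions, up to a factor $h$ and an additive $O(p)$ (Theorem~\ref{thm_opt}). For fixed $h$, it has order $p^{1+1/h}$ for the worst $k$, and is $p^{1+1/(2^h-1)+o(1)}$ for almost all $k$ (Theorem~\ref{thm_exp}).
\end{itemize}

\paragraph{Related works}
The model, the delays, the coefficient $\alpha$ and the optimality of the balanced regime come from \cite{MdS}. It is shown there that a rotation of spin $-\alpha$ acts on a balanced word as one transposition. Conversely, Pirillo \cite{Pirillo} characterized Christoffel words by the conjugacy of $0w1$ and $1w0$. These two facts are the intuition behind the cycle of delay $1$.

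The closest work on convergence is by Ghosh Dastidar and Herman \cite{GH}. They attach a one-token cycle to a synchronous ring to enforce a minimum distance between tokens from any initial state. Our extra places follow this idea. A minimum distance is weaker than balance: at throughput $4/7$, the best possible one does not even exclude $1111000$. Regnault and R\'emila \cite{RR} approach Christoffel words by random local flips. Farhi \cite{Farhi} adds flow-preserving speed caps to a min-plus ring road, and observes that they do not equalize the density on their own.

Min-plus algebra describes periodic behavior by walks through the critical cycles \cite{BCOQ,BSS}. Section~\ref{ssec_traj} and the padding of walks by critical cycles are standard in that theory. The transience bounds of \cite{MNSS,MNS} concern a given graph and any periodic limit, whereas we prescribe the limit and optimize the graph.

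The ideal class monoid of a numerical semigroup is studied in \cite{BK,CDG}. For two generators, the correspondence between ideals and necklaces or lattice paths is known \cite{Beauville,MU}. It is the case of Theorem~\ref{thm_class} where the MG is a bare ring. Beyond that case, we know of no earlier version of the four results above.

\paragraph{Outline}
Section~\ref{sec_over} illustrates the results on an example. Section~\ref{sec_mg} sets up the model. Section~\ref{sec_words} classifies the regimes and proves the criterion. Section~\ref{sec_algo} gives the algorithm that adds places, proves it correct and compares its speed with a lower bound. Section~\ref{sec_disc} discusses the scope of the results.

\section{Overview on an example}
\label{sec_over}

\paragraph{The regimes}
The running example of \cite{MdS} has two cycles, which meet. The critical one has $4$ tokens and $7$ places, so $k/p=4/7$. The other has $2$ tokens and $3$ places, so its delay is $7\cdot2-4\cdot3=2$. The numbers $k=4$, $p-k=3$ and $2$ generate the semigroup $S=\{0,2,3,4,\dots\}$. Up to translation, $S$ has two ideals, namely $S$ and $\N$.

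To read a schedule from an ideal, list its least elements in the classes $0,-k,-2k,\dots$ modulo $p$. Then write $1$ for a rise and $0$ for a fall.
\begin{center}
\begin{tabular}{ccc}
ideal & least elements & schedule of a critical transition\\ \hline
$\N$ & $0,3,6,2,5,1,4,0$ & $(1101010)^\omega$\\
$S$ & $0,3,6,2,5,8,4,0$ & $(1101100)^\omega$
\end{tabular}
\end{center}
The MG has exactly these two regimes, and only the first is balanced.

\paragraph{Adding one place}
Take a path of $4$ places on the critical cycle, and close it with a new place so that the new cycle holds $3$ tokens. Its delay is $7\cdot3-4\cdot5=1$, so the semigroup becomes $\N$. In concrete terms, the new cycle forbids four firings in five consecutive steps. This rules out the factor $11011$ of the second schedule and leaves the first one untouched.

\paragraph{Adding more places}
A cycle of delay $1$ fills the gaps of an ideal one at a time, which can take a time of order $p^2$. Cycles of larger delay act as the higher digits of a numeration system. With $h$ extra places on a ring, the best exponent of $p$ in the convergence time is as follows.
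\begin{center}
\begin{tabular}{lcccc}
$h$ & $1$ & $2$ & $3$ & $4$\\ \hline
worst $k$ & $2$ & $3/2$ & $4/3$ & $5/4$\\
almost all $k$ & $2$ & $4/3$ & $8/7$ & $16/15$
\end{tabular}
\end{center}

\section{Marked graph}
\label{sec_mg}

This section fixes the vocabulary and rewrites the ASAP rule in terms of delays.

\subsection{Semantics and classical results}

\begin{defn}[Marked graph]
An MG $G=\langle T,P,M_0\rangle$ is a finite directed multigraph with a marking $M_0:P\to\N$. Its vertices are the transitions and its arcs $q:s\to t$ are the places. A transition is firable if each of its input places holds a token. A step fires a set of firable transitions, once each. A firing takes one token from each input place and adds one to each output place. An execution is ASAP if each step fires all firable transitions.
\end{defn}

Every place thus has latency $1$. Longer latencies are assumed to have been expanded as in \cite{MdS}. We write $n=|T|$. A walk $w$ may be empty and may repeat places. It has $L(w)$ places and $M_0(w)$ tokens, counted with multiplicity. A \emph{cycle} is an elementary closed walk. The \emph{throughput} is the least ratio $M_0(c)/L(c)$ over the cycles $c$. The cycles that attain it are \emph{critical}, and so are their places and transitions.

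\emph{Throughout, every MG is strongly connected and has a throughput $k/p$ with $0<k<p$ and $\gcd(k,p)=1$.} Every cycle then holds a token, so the MG is live. We put $\kappa=\min(k,p-k)$.

\begin{proposition}[Reachable markings \cite{CHEP,DE}]
\label{prop_reach}
A marking $M:P\to\N$ is reachable from $M_0$ if and only if there is $y\in\Z^T$ such that $M(q)=M_0(q)+y_s-y_t$ for every place $q:s\to t$. There are finitely many reachable markings.
\end{proposition}

\begin{defn}[Regime]
A regime is a periodic orbit of the ASAP step on the reachable markings. The size of a place in a regime is the largest number of tokens it holds along that orbit. The transient of an ASAP execution is the first instant at which its marking belongs to a regime.
\end{defn}

\subsection{Delay}

The \emph{delay} of a walk is $\delta(w)=pM_0(w)-kL(w)$. Closed walks have nonnegative delay. Fix a critical transition $a$, and let $\pi(t)$ be the least delay of a walk from $a$ to $t$. For $q:s\to t$, put
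\[
D(q)=\delta(q)+\pi(s)-\pi(t),
\]
and extend $D$ to walks by summation. We use the following properties of shortest paths without further mention.
\begin{itemize}
\item $D\ge0$, and $D(w)=\delta(w)$ for every closed walk. Hence $D$ vanishes on critical places.
\item Every transition is the end of a nonempty walk from $a$ on which $D$ vanishes. In particular, it has an input place with $D(q)=0$.
\end{itemize}
In the terms of \cite{MdS}, $D$ is a latest delays position.

\begin{defn}[Critical component]
A critical component is a strongly connected component of the union of the critical cycles. Its cycle lengths are multiples of $p$, so their greatest common divisor is $rp$ for some $r\ge1$. The component is primitive if $r=1$.
\end{defn}

A nonempty closed walk has delay $0$ exactly when it lies in a critical component. In a primitive component, each transition lies on closed walks of delay $0$ and length $mp$ for all large $m$.

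\subsection{Trajectories}
\label{ssec_traj}

Let $G^\circ$ be $G$ with an auxiliary one-token loop on each transition. These loops have $D=p-k$. They express that a transition fires at most once per step.

\begin{defn}[Trajectory]
A trajectory is a family of integers $z_t(i)$, for $t\in T$ and $i\in\N$, such that
\begin{align}
z_t(i)&\equiv -ki-\pi(t) \pmod p, \label{eq_res}\\
z_t(i+1)&=\min\{z_s(i)+D(q)\mid q:s\to t \text{ in } G^\circ\}, \label{eq_rec}\\
z_t(i)&\le z_t(i+1)+k. \label{eq_mon}
\end{align}
\end{defn}

\begin{lem}[Executions and trajectories]
\label{lem_traj}
The ASAP executions from reachable markings correspond to the trajectories, taken up to a constant multiple of $p$. The marking at instant $i$ is given by
\begin{equation}
p\,M^{(i)}(q)=z_s(i)-z_t(i)+D(q)+k \qquad (q:s\to t). \label{eq_mark}
\end{equation}
In one step, $z_t$ rises by $p-k$ if $t$ fires, and falls by $k$ otherwise.
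\end{lem}
\begin{proof}
Describe the starting marking by a vector $y$ as in Proposition~\ref{prop_reach}. It is unique up to a constant. Let $y_t(i)$ be $y_t$ plus the number of firings of $t$ in the first $i$ steps. Then $M^{(i)}(q)=M_0(q)+y_s(i)-y_t(i)$, and the ASAP rule reads
\[
y_t(i+1)=\min\Big(y_t(i)+1,\ \min_{q:s\to t}\big(y_s(i)+M_0(q)\big)\Big).
\]
Put $z_t(i)=p\,y_t(i)-ki-\pi(t)$. The rule becomes \eqref{eq_rec} and the marking becomes \eqref{eq_mark}. Conditions \eqref{eq_res} and \eqref{eq_mon} say that $y_t(i)$ is an integer and does not decrease with $i$. Conversely, a trajectory defines such integers $y_t(i)$, and $M^{(i)}(q)\ge y_t(i+1)-y_t(i)\ge0$. So $M^{(i)}$ is a reachable marking.
\end{proof}

Given a trajectory, the \emph{value} of a walk $w$ of $G^\circ$ from $s$ to $t$ is $z_s(0)+D(w)$. It is congruent to $-kL(w)-\pi(t)$ modulo $p$. Iterating \eqref{eq_rec} gives
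\begin{equation}
z_t(i)=\text{the least value of a walk of $G^\circ$ of length $i$ that ends at $t$.} \label{eq_walk}
\end{equation}

\begin{lem}[Long walks]
\label{lem_long}
Every trajectory is bounded. For large $i$, every walk that attains \eqref{eq_walk} visits a critical transition. The marking $M^{(i)}$ belongs to a regime if and only if $z$ is periodic from instant $i$ on.
\end{lem}
\begin{proof}
Since $D\ge0$, $\min_t z_t(i)$ does not decrease. Since every transition has an input place with $D=0$, $\max_t z_t(i)$ does not increase. A walk of length $i$ that avoids the critical transitions splits into a path and at least $(i-n)/n$ cycles of positive delay, so its value tends to infinity with $i$.

If $M^{(i+N)}=M^{(i)}$, then $z_t(i+N)-z_t(i)$ is independent of $t$ by \eqref{eq_mark}. By \eqref{eq_rec}, the same constant is added every $N$ steps, so it is $0$. The converse follows from \eqref{eq_mark}.
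\end{proof}

So the regimes are described by the periodic trajectories. Two of these describe the same regime exactly when one is a \emph{shift} $z_t(i+j)+kj+pm$ of the other, with $j\in\N$ and $m\in\Z$. The constant $kj+pm$ can be any integer.

\section{Balanced binary words and ideals}
\label{sec_words}

This section first recovers the balanced regime of \cite{MdS} in the form that we need. It then describes the other regimes and tells when they are all balanced.

\subsection{Balanced regimes}

The \emph{schedule} of a transition is the binary word whose $i$-th letter is $1$ when it fires at step $i$. A word is \emph{balanced} if the numbers of $1$s in any two factors of equal length differ by at most one.

\begin{defn}[Self-balancing MG]
A regime is balanced if the schedule of every transition is balanced. An MG is self-balancing if all its regimes are balanced. Its balancing time is then the largest transient of an ASAP execution from a reachable marking.
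\end{defn}

\begin{lem}[Balanced schedules]
\label{lem_bal}
In a periodic trajectory, the schedule of $t$ is balanced if and only if $\max_i z_t(i)-\min_i z_t(i)<p$. In that case $z_t$ has period $p$ and takes $p$ consecutive values.
\end{lem}
\begin{proof}
Between instants $i$ and $i+l$, the transition fires $\big(kl+z_t(i+l)-z_t(i)\big)/p$ times. The mean of these integers over $i$ is $kl/p$. They differ pairwise by at most one exactly when each lies at distance less than $1$ from the mean. This proves the first claim. The second follows from \eqref{eq_res}.
\end{proof}

\begin{lem}[Lower bound on a trajectory]
\label{lem_mu}
Assume that $G$ has one critical component. Let $z$ be a trajectory with transient $i_0$, and let $\mu$ be the least value of a walk that ends at $a$. Every walk that visits a critical transition has value at least $\mu$. Moreover $z_t(i)\ge\mu$ for all $t$ and all $i\ge i_0$.
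\end{lem}
\begin{proof}
Cut the walk at a critical transition and continue to $a$ inside the component. This does not increase the value, which proves the first claim. By Lemma~\ref{lem_long}, the second claim holds for large $i$. By periodicity it holds for all $i\ge i_0$.
\end{proof}

For the $\N$-equalized MGs of \cite{MdS}, where every transition lies on a cycle of delay less than $k$, the place sizes in the next statement and their minimality are due to Millo and de Simone.

\begin{proposition}[The balanced regime]
\label{prop_best}
Assume that $G$ has one critical component. Then $G$ has exactly one balanced regime. It is given by $z^*_t(i)=(-ki-\pi(t))\bmod p$. In this regime, a place $q$ has size $\lceil (D(q)+k)/p\rceil$. No regime gives it a smaller size.
\end{proposition}
\begin{proof}
For $q:s\to t$, the number $z^*_s(i)+D(q)$ is nonnegative and congruent to $z^*_t(i+1)$. So it is at least $z^*_t(i+1)$, with equality if $D(q)=0$. This gives \eqref{eq_rec}. In the same way $z^*_t(i+1)+k\ge z^*_t(i)$. Hence $z^*$ is a trajectory, and it is balanced by Lemma~\ref{lem_bal}. By \eqref{eq_mark}, its markings satisfy $pM^{(i)}(q)\le p-1+D(q)+k$. This gives the upper bound on the size.

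Let $z$ be any periodic trajectory. A walk of value $\mu$ can be continued from $a$ to any $t$ at no cost. With Lemma~\ref{lem_mu}, this gives $\min_i z_t(i)=\mu$ for every $t$. At an instant where $z_t(i)=\mu$, \eqref{eq_mark} gives $pM^{(i)}(q)\ge D(q)+k$. Finally, if $z$ is balanced, shift it so that $\mu=0$. All its values then lie in $[0,p-1]$, so $z=z^*$.
\end{proof}

\subsection{The delay semigroup}

A \emph{numerical semigroup} is a submonoid $S$ of $(\N,+)$ with finite complement. An \emph{ideal} of $S$ is a nonempty set $I\subseteq\Z$, bounded below, such that $I+S\subseteq I$. Taken up to translation, the ideals form a finite commutative monoid $\mathrm{Cl}(S)$ under the sum of sets \cite{BK,CDG}. The class of $S$ is its identity, and the class of $\N$ is absorbing. We write $\langle\cdots\rangle$ for a generated monoid.

\begin{defn}[Delay semigroup]
The delay semigroup $S_K$ of a critical component $K$ is generated by $k$, $p-k$ and the delays of the closed walks of $G$ that meet $K$.
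\end{defn}

It is a numerical semigroup because $\gcd(k,p-k)=1$. A walk that meets $K$ can be made to visit any chosen transition of $K$ by a detour of delay $0$. So, if $a\in K$,
\[
S_K=\{D(w)\mid w\text{ is a closed walk of $G^\circ$ at }a\}+\langle k,p-k\rangle .
\]

\begin{lem}[From schedule to ideal]
\label{lem_ideal}
Assume that all critical components are primitive, and let $z$ be a periodic trajectory. Let $W_t$ be the set of values of the walks that visit a critical transition and end at $t$. Put $I_t=W_t+p\N$. Then $z_t(i)$ is the least element of $I_t$ congruent to $-ki-\pi(t)$ modulo $p$. Moreover $I_t=\{z_t(i)\mid i\in\N\}+p\N$, and $I_t$ is an ideal of $\langle k,p-k\rangle$.
\end{lem}
\begin{proof}
Let $N$ be a period of $z$. It is a multiple of $p$ by \eqref{eq_res}. Lemma~\ref{lem_long}, applied at instant $i+mN$ with $m$ large, gives $z_t(i)\in W_t$. Let $w$ be a walk counted in $W_t$ whose value is congruent to $z_t(i)$. Then $L(w)\equiv i\pmod p$. For large $m$, we can insert into $w$ a closed walk of delay $0$ that brings its length to $i+mN$. By \eqref{eq_walk}, the value of $w$ is at least $z_t(i)$. This proves the first claim, and the formula for $I_t$ follows because $-ki-\pi(t)$ runs through all classes.

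Finally, $z_t(i+1)-z_t(i)$ is $p-k$ or $-k$. Hence $z_t(i)+p-k\in z_t(i+1)+p\N$ and $z_t(i+1)+k\in z_t(i)+p\N$.
\end{proof}

\subsection{Equivalence between regimes and ideal classes}

For each transition $t$, put
\[
J_t=\{D(w)\mid w\text{ is a walk of $G^\circ$ from $a$ to $t$}\}+\langle k,p-k\rangle .
\]

\begin{thm}[Classification of the regimes]
\label{thm_class}
Assume that $G$ has one critical component and that it is primitive. Let $S$ be its delay semigroup.
\begin{enumerate}
\item[i)] The map $z\mapsto I_a$ induces a bijection from the regimes of $G$ to $\mathrm{Cl}(S)$. The balanced regime corresponds to $\N$.
\item[ii)] In the regime of an ideal $I$, the size $C_I(q)$ of a place $q:s\to t$ is the least integer $m$ such that
$I+J_t+(pm-D(q)-k)\subseteq I+J_s$.
\item[iii)] For all ideals $I,I'$ and every place $q$, $C_{I+I'}(q)\le\min(C_I(q),C_{I'}(q))$. In particular $C_\N(q)\le C_I(q)\le C_S(q)$.
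\end{enumerate}
\end{thm}
\begin{proof}
i) Every walk counted in $W_t$ can be made to visit $a$ without changing its value. Cutting it at $a$ and using Lemma~\ref{lem_ideal} gives $I_t=I_a+J_t$. Since $J_a=S$, the set $I_a$ is an ideal of $S$. It determines every $I_t$, and hence $z$. A shift of $z$ translates $I_a$, and every translation is obtained in this way. So the map on regimes is well defined and injective.

Conversely, let $I$ be an ideal of $S$ and put $E_t=I+J_t$. This set is bounded below and stable under adding $k$ and $p-k$. Let $z_t(i)$ be its least element congruent to $-ki-\pi(t)$. A walk from $a$ can be made nonempty by prefixing a critical cycle. Splitting off its last place shows that
\[
E_t=\bigcup_{q:s\to t\text{ in }G^\circ}\big(E_s+D(q)\big).
\]
Taking least elements in the class of $-k(i+1)-\pi(t)$ gives \eqref{eq_rec}. The number $z_t(i+1)+k$ lies in $E_t$ and is congruent to $z_t(i)$, which gives \eqref{eq_mon}. So $z$ is a periodic trajectory, and $I_a=E_a=I$. The trajectory $z^*$ has $I_a=\N$.

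ii) By \eqref{eq_mark}, $M^{(i)}(q)\le m$ means $z_s(i)\le z_t(i)+pm-D(q)-k$. The two sides are congruent modulo $p$, so this says that the right side lies in $I_s$. Requiring it for all $i$ gives the inclusion.

iii) The inclusion of ii) is preserved when $I'$ is added to both sides. Moreover $S+I=I$, and $I+\N$ is a translate of $\N$.
\end{proof}

As in \cite{MdS}, let $\alpha\in[1,p-1]$ satisfy $k\alpha\equiv-1\pmod p$. For $d\in\N$, define $\ell(d)$ by
\[
1\le\ell(d)\le p,\qquad \ell(d)\equiv\alpha d\pmod p .
\]
A cycle of delay $d$ has a length congruent to $\alpha d$, hence at least $\ell(d)$. Conversely, $(d+k\ell(d))/p$ is an integer, and a cycle with $\ell(d)$ places and that many tokens has delay $d$. In the next two examples, we attach such cycles to one transition $a$ of a ring with $p$ places and $k$ tokens. They share no other transition.

\begin{exmp}[Every numerical semigroup occurs]
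Let $S=\langle d_1,\dots,d_m\rangle$ be a numerical semigroup, with all $d_j>0$. Take $k$ larger than the $d_j$ and than every integer missing from $S$, and take $p=2k+1$. Attach cycles of delays $d_1,\dots,d_m$. The resulting MG is $\N$-equalized, and its delay semigroup is $S$.
\end{exmp}

\begin{exmp}[The cost of a bad regime]
Let $b\ge3$, $k=b^2+1$ and $p=2k+b$. Attach one cycle of delay $k-1$. This MG is $\N$-equalized, and all places have size $1$ in the balanced regime. In the regime of $S=\langle k-1,k,k+b\rangle$, the last place of the attached cycle has a size $m>b/2$.

Indeed, this place has $D=k-1$ and $J_s=J_t=S$. So $pm=j(k-1)+xk+y(k+b)$ with $j,x\ge1$ and $y\ge0$. The sum $e=j+x+y$ is at most $pm/(k-1)\le3m$, and $(e-2m)k=(m-y)b+j$. If $m\le b/2$, the right side has absolute value at most $b^2<k$. Then $e=2m$ and $b$ divides $j$. This gives $b\le j<e\le b$, a contradiction.
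\end{exmp}

\subsection{Characterization of the self-balancing MGs}

The next theorem allows any number of critical components.

\begin{thm}[Self-balancing criterion]
\label{thm_crit}
$G$ is self-balancing if and only if every critical component $K$ is primitive and satisfies $1\in S_K$. The condition $1\in S_K$ holds if and only if $\kappa=1$ or a cycle of delay $1$ meets $K$.
\end{thm}
\begin{proof}
Assume the conditions, and let $z$ be a periodic trajectory. We claim that $I_t+1\subseteq I_t$. If $\kappa=1$, this is part of Lemma~\ref{lem_ideal}. Otherwise every critical transition lies on a closed walk of delay $1$, which can be inserted into any walk that visits it. So $W_t+1\subseteq W_t$, and the claim follows. Hence $I_t$ is a translate of $\N$, and $z_t$ takes $p$ consecutive values. The regime is balanced by Lemma~\ref{lem_bal}.

Conversely, assume that $G$ is self-balancing. Let $K$ be a critical component whose cycle lengths have greatest common divisor $rp$. Choose the base transition $a$ in $K$, and put
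\[
z_t(i)=\min\{D(w)+ke\mid w\text{ from $a$ to $t$ in }G^\circ,\ e\in\N,\ L(w)-e\equiv i \!\!\pmod{rp}\}.
\]
This family is periodic and satisfies \eqref{eq_res}. Replacing $e$ by $e+1$ gives \eqref{eq_mon}. Prefixing a critical cycle changes neither $D(w)$ nor $L(w)$ modulo $rp$, so $w$ may be taken nonempty. Splitting off its last place gives \eqref{eq_rec}. So $z$ describes a regime, which must be balanced.

We have $z_a\ge0$ and $z_a(0)=0$. By Lemma~\ref{lem_bal}, $z_a(p)=0$ and $z_a$ takes the value $1$. The first fact gives a closed walk at $a$ of delay $0$ whose length is congruent to $p$ modulo $rp$. This length is a multiple of $rp$, so $r=1$. The second fact gives $1\in S_K$.

Finally, $1\in S_K$ means that one of its generators is $1$. A closed walk of delay $1$ splits into one cycle of delay $1$ and some critical cycles. Each critical cycle lies in $K$ or is disjoint from $K$. Since the walk is connected, it meets $K$ only if its cycle of delay $1$ does.
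\end{proof}

The criterion can be tested in polynomial time. The throughput is a minimum cycle mean \cite{Karp}, and $D$ comes from shortest paths. The critical components and their periods are read from the places with $D=0$. A closed walk of delay $1$ meets $K$ exactly when some place $q:s\to t$ has $D(q)=1$ and there are walks with $D=0$ from $K$ to $s$ and from $t$ to $K$.

\section{Making an MG self-balancing}
\label{sec_algo}

Algorithm~\ref{algo} adds a few places, called gates, which all enter the same transition. It adds no transition. A gate can only postpone firings, so every execution of the new MG is also an execution of the old one.

\textbf{Input:} an MG $G$ with one critical component and $1<k<p-1$, and a budget $h\ge1$. Section~\ref{ssec_several} treats several critical components.

\textbf{Output:} a self-balancing MG $G'$ with the same throughput and at most $h+1$ extra places.

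\begin{algorithm}[htb]
\caption{Adding gates}
\label{algo}
\begin{algorithmic}
\STATE 1. Find a critical cycle $c$ and choose the transition $a$ on it.
\STATE 2. Compute the delays $d_1,\dots,d_m$, with $m\le h$.
\STATE 3. Add a $d_j$-gate for each $j$. If $L(c)>p$, also add a $0$-gate.
\RETURN the resulting MG $G'$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm details}

\subsubsection{Step 1: choose the transition $a$}

Sum $\delta$ along $c$ from any transition, and let $a$ be a transition where the partial sum is largest. Since $\delta(c)=0$, every path that follows $c$ from $a$ has $\delta\le0$. This is the usual argument of the cycle lemma \cite{DM}. From now on, $\pi$ and $D$ are computed from this transition.

\subsubsection{Step 2: compute the delays}

For an integer $X\ge1$, put
\[
g(X)=\max_{1\le d\le X}\frac{d}{\ell(d)} .
\]
This is the largest delay per place of a cycle of delay at most $X$. The function $g$ does not decrease, and $g(X)\ge X/p$.

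\begin{defn}[Ladder]
Assume $\kappa\ge2$. A ladder is a sequence of positive integers $X_0=1,X_1,\dots,X_m$ in which $X_m$ is the first term that is at least $\kappa$. Its cost is $\Lambda=\lfloor\sum_{j=1}^m X_j/g(X_{j-1})\rfloor$. Its delays are integers $d_j\in[1,X_{j-1}]$ such that $d_j/\ell(d_j)=g(X_{j-1})$.
\end{defn}

Note that $d_1=1$ and that every $d_j$ is less than $\kappa$.

\begin{defn}[The threshold $\theta_h$]
For an integer $\theta\ge p$, consider the nondecreasing sequence
\begin{equation}
X_0=1,\qquad X_j=\lfloor\theta\,g(X_{j-1})\rfloor. \label{eq_ladder}
\end{equation}
The threshold $\theta_h$ is the least integer $\theta\ge p$ for which $X_h\ge\kappa$. It depends only on $k$, $p$ and $h$.
\end{defn}

Step 2 takes \eqref{eq_ladder} with $\theta=\theta_h$ and stops it when it reaches $\kappa$. This is a ladder with $m\le h$ and $\Lambda\le h\theta_h$. Since $\theta_h\le p\kappa\le n^2$, it is found in polynomial time.

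\subsubsection{Step 3: add the gates}

\begin{defn}[Gate]
Let $d\in\N$. Let $w$ be the path of $\ell(d)-1$ places that follows $c$ from $a$, and let $u$ be its end. The $d$-gate is a new place from $u$ to $a$ with $(d+k\ell(d))/p-M_0(w)$ initial tokens.
\end{defn}

This number is positive, because Step 1 gives $pM_0(w)\le k(\ell(d)-1)$. The gate closes a cycle of length $\ell(d)$ and delay $d$.

\begin{lem}[Effect of the gates]
\label{lem_gate}
In any MG, adding gates along a critical cycle preserves the throughput, the function $\pi$, and the set of transitions of each critical component. A $d$-gate has $D=d$. A $0$-gate makes the component of $a$ primitive.
\end{lem}
\begin{proof}
Extend $D$ to the gates using the old function $\pi$. Since $D$ vanishes along $c$, a $d$-gate has $D=d$. So $D\ge0$ everywhere. Hence no cycle has negative delay, and no walk from $a$ improves on $\pi$. The cycle $c$ keeps delay $0$, so the throughput is unchanged.

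A new critical cycle uses a $0$-gate and no other gate. Replacing this gate by the path from $u$ to $a$ along $c$ gives a closed walk of delay $0$ through $a$ in the old MG. So the transitions of the new cycle were already in the component of $a$. Lastly, a $0$-gate closes a critical cycle of length $\ell(0)=p$.
\end{proof}

\subsection{Correctness}

We first show that the gates leave only the balanced regime, and then bound the time needed to reach it.

\begin{thm}[One extra place]
\label{thm_one}
Assume that $G$ has one critical component. Add a $1$-gate, and also a $0$-gate if the component is not primitive. The resulting MG has exactly one regime. On the places of $G$, this regime is the balanced regime of $G$, and the gates have size $1$ in it. The same holds if further gates with delays at most $p-k$ are added.
\end{thm}
\begin{proof}
By Lemma~\ref{lem_gate}, the new MG has one critical component, which is primitive and meets a cycle of delay $1$. By Theorem~\ref{thm_crit} and Proposition~\ref{prop_best}, its only regime is $z^*$. This trajectory is the same as in $G$ because $\pi$ is unchanged. A $d$-gate with $d\le p-k$ has size $\lceil(d+k)/p\rceil=1$.
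\end{proof}

\begin{lem}[Walks of prescribed delay]
\label{lem_greedy}
After adding the gates of a ladder of cost $\Lambda$, every integer $x\in[0,\kappa-1]$ is the delay of a closed walk at $a$ of length at most $\Lambda$.
\end{lem}
\begin{proof}
Expand $x$ greedily, for $j=m,\dots,1$. Before stage $j$, the remainder $R$ is less than $X_j$. Go $\lfloor R/d_j\rfloor$ times around the cycle of the $d_j$-gate. This uses at most $R\,\ell(d_j)/d_j\le X_j/g(X_{j-1})$ places and leaves a remainder less than $d_j\le X_{j-1}$. The last remainder is less than $X_0=1$.
\end{proof}

\begin{thm}[Convergence time]
\label{thm_time}
Assume that $G$ has one critical component and that $1<k<p-1$. Let $G'$ be built by Step 3 from any ladder, of cost $\Lambda$. Let $M$ be a reachable marking of $G'$, and let $i_0$ be the transient of $G$ from the restriction of $M$. The ASAP execution of $G'$ from $M$ enters the balanced regime within
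\[
\max(i_0,\ 2n+p+\Lambda)
\]
steps. If every transition of $G$ is critical, the term $i_0$ can be dropped.
\end{thm}
\begin{proof}
Let $z$ be the trajectory of $G'$, and let $\mu$ be the least value of a walk of $G'^\circ$ that ends at $a$. Fix a transition $t$ and an instant $i$ at least equal to the stated bound. We show that $\mu\le z_t(i)\le\mu+p-1$. By \eqref{eq_res} and Lemma~\ref{lem_bal}, this makes $z$ periodic and balanced from that bound on.

\emph{Lower bound.} A walk that visits a critical transition has value at least $\mu$, by Lemma~\ref{lem_mu} in $G'$. If every transition is critical, this covers all walks. Any other walk uses no gate. If it has length $i$ and ends at $t$, its value is at least $\tilde z_t(i)$, where $\tilde z$ is the trajectory of $G$ with $\tilde z(0)=z(0)$. Every walk of $G^\circ$ that ends at $a$ has value at least $\mu$. So Lemma~\ref{lem_mu} in $G$ gives $\tilde z_t(i)\ge\mu$ for $i\ge i_0$.

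\emph{Upper bound.} Let $x\in[0,p-1]$ satisfy $\mu+x\equiv z_t(i)\pmod p$. Write $x=x'+e\kappa$ with $0\le x'<\kappa$ and $0\le e<p$. Let $w$ consist of an elementary path of value $\mu$ that ends at $a$, then the closed walk of delay $x'$ from Lemma~\ref{lem_greedy}, then an elementary path from $a$ to $t$ with $D=0$. If $\kappa=p-k$, append $e$ auxiliary loops and put $e'=0$. If $\kappa=k$, put $e'=e$.

In both cases $w$ has value $\mu+x-ke'$ and length at most $2n+p+\Lambda\le i$. Comparing residues gives $L(w)\equiv i+e'\pmod p$. In $G'$, the transition $a$ lies on a critical cycle of length $p$. Insert copies of it until the length is $i+e'$. By \eqref{eq_mon} and \eqref{eq_walk},
\[
z_t(i)\le z_t(i+e')+ke'\le\mu+x. \qedhere
\]
\end{proof}

\subsection{Optimality of the balancing time}

We now compare the algorithm with every other design. The competitor may have any shape and any number of transitions. Only the difference $|P|-|T|$ is limited. This difference is $0$ for a ring, and grows by one with each added place or added path of places.

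\begin{defn}[Best balancing time]
For coprime $k,p$ with $1<k<p-1$, and for $h\ge1$, $B_h(k,p)$ is the least balancing time of a self-balancing MG with throughput $k/p$ and $|P|-|T|\le h$.
\end{defn}

\begin{thm}[Places against time]
\label{thm_opt}
For all such $k$, $p$ and $h$,
\[
\theta_h-3p\ \le\ B_h(k,p)\ \le\ h\,\theta_h+3p .
\]
Algorithm~\ref{algo}, applied to a ring with $p$ places and $k$ tokens, meets the upper bound.
\end{thm}
\begin{proof}
On this ring, $n=p$, every transition is critical and no $0$-gate is added. So the upper bound is Theorem~\ref{thm_time}.

For the lower bound, take a self-balancing MG with $|P|-|T|\le h$ and balancing time $B$. Fix a critical transition $a$. Every transition has an input place with $D=0$, so at most $h$ places have $D>0$. List them as $q_1,\dots,q_m$ in nondecreasing order of $D$, and put $\sigma_j=D(q_1)+\dots+D(q_j)$.

\emph{Claim 1: every $x\in[0,\kappa-1]$ is the delay of a closed walk of length less than $B+p$.}
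Let $y_t$ be the least number of tokens on a walk from $a$ to $t$. Then $M_0(q)+y_s-y_t\ge0$ for every $q:s\to t$, so $y$ defines a reachable marking. The trajectory from this marking starts at
\[
z_t(0)=p\,y_t-\pi(t)=\min\{D(w)+kL(w)\mid w\text{ from $a$ to $t$}\}.
\]
So $z_a(0)=0$, and $z_t(0)\ge k$ for $t\ne a$. The sequence $z_a$ is nonnegative, and it vanishes infinitely often because $a$ is critical. By Lemma~\ref{lem_bal}, it takes each value $0,\dots,p-1$ between instants $B$ and $B+p-1$. A walk of value $x<\kappa$ must start at $a$ and cannot use an auxiliary loop. With \eqref{eq_walk}, this proves the claim.

\emph{Claim 2: for $1\le j\le m$, a closed walk of length less than $B+p$ that avoids $q_{j+1},\dots,q_m$ has delay at most $(B+p)\,g(\sigma_j)$.}
Split the walk into cycles. A cycle uses each place at most once, so its delay $d$ is at most $\sigma_j$. If $d>0$, its length is at least $\ell(d)\ge d/g(\sigma_j)$. Summing over the cycles proves the claim.

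Now let $(X_j)$ be the sequence \eqref{eq_ladder} for $\theta=B+3p$. Claim 1 with $x=1$ gives $m\ge1$ and $\sigma_1=1=X_0$. Suppose that $\sigma_j\le X_{j-1}$ for some $j\le m$, and put $x=\lfloor(B+p)g(\sigma_j)\rfloor+1$. Since $1\le\sigma_j\le p\,g(\sigma_j)$,
\[
\sigma_j+x\ \le\ (B+3p)\,g(\sigma_j)\ \le\ \theta\,g(X_{j-1}),
\]
and so $\sigma_j+x\le X_j$. If $x\ge\kappa$, then $X_h\ge X_j\ge\kappa$. If $x<\kappa$, the two claims give a closed walk of delay $x$ that uses one of $q_{j+1},\dots,q_m$. Then $j<m$ and $D(q_{j+1})\le x$, so $\sigma_{j+1}\le X_j$ and the argument continues with $j+1$. The second case cannot occur for $j=m$. Hence $X_h\ge\kappa$, which gives $\theta_h\le B+3p$.
\end{proof}

The threshold depends on how well $k/p$ is approximated by simpler fractions. Let $\|\cdot\|$ be the distance to the nearest integer. Let $A=A(k,p)$ be the least positive integer such that
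\[
l\,\|lk/p\|\ge1/A\qquad\text{for all } 0<l<p .
\]
Taking $l=1$ gives $\kappa\ge p/A$. It is classical that $A$ is bounded when the partial quotients of $k/p$ are bounded, for example for ratios of consecutive Fibonacci numbers.

\begin{lem}[Growth of $g$]
\label{lem_g}
For $1\le X<p$, we have $X^2/(4Ap)\le g(X)\le AX^2/p$.
\end{lem}
\begin{proof}
If positive integers $d,l$ satisfy $kl\equiv\pm d\pmod p$, then
\begin{equation}
dl\ge p/A. \label{eq_dio}
\end{equation}
This is clear for $l\ge p$, and follows from $d\ge p\|lk/p\|$ otherwise. So $d/\ell(d)\le Ad^2/p$, which is the upper bound.

For the lower bound, let $u/d<\alpha/p<u'/d'$ be consecutive fractions in the Farey sequence of order $X$. Then $d,d'\le X<d+d'$ and $u'd-ud'=1$ \cite[Chapter III]{HW}. The positive integers $l=\alpha d-pu$ and $l'=pu'-\alpha d'$ satisfy $d'l+dl'=p$. Hence $l=\ell(d)$, and both $(d,l)$ and $(d',l')$ satisfy \eqref{eq_dio}.

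If $d'\ge X/2$, then $l\le2p/X$, so $d/l=dl/l^2\ge X^2/(4Ap)$. Otherwise $d>X/2$, so $l'\le2p/X$. Then $d'\ge X/(2A)$ by \eqref{eq_dio}, and $l\le p/d'\le2Ap/X$. Again $d/l\ge X^2/(4Ap)$.
\end{proof}

\begin{thm}[Explicit balancing times]
\label{thm_exp}
Let $k,p$ be coprime with $1<k<p-1$, let $h\ge1$, and write $B_h=B_h(k,p)$.
\begin{enumerate}
\item[i)] $|B_1-\alpha\kappa|\le4p$.
\item[ii)] $B_h\le hp\lceil\kappa^{1/h}\rceil+3p$. If $p=3k-1$, then $B_h\ge\frac p2\left(\frac p6\right)^{1/h}-3p$.
\item[iii)] With $E=\kappa^{1/(2^h-1)}$,
\[
pE/A-3p\ \le\ B_h\ \le\ 4hAp\lceil E\rceil+3p .
\]
For fixed $h$ and $p\to\infty$, $B_h=p^{1+1/(2^h-1)+o(1)}$ for all but a vanishing proportion of the $k$ coprime to $p$.
\item[iv)] If $h\ge\log_2\log_2p$, then $B_h\le(32A+3)p$. When $A$ is bounded, a balancing time $O(p)$ requires $h\ge\log_2\log_2p-O(1)$.
\end{enumerate}
\end{thm}
\begin{proof}
We estimate $\theta_h$ from \eqref{eq_ladder} and apply Theorem~\ref{thm_opt}.

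i) Since $g(1)=1/\alpha$, we have $\theta_1=\max(p,\alpha\kappa)$.

ii) Let $b=\lceil\kappa^{1/h}\rceil$. With $\theta=pb$, the bound $g(X)\ge X/p$ gives $X_j\ge b^j$. So $\theta_h\le pb$.

If $p=3k-1$, then $\alpha=p-3$. For $1\le d\le p/6$, we get $\ell(d)=p-3d\ge p/2$. So $g(X)\le2X/p$ for $X\le p/6$. If $(2\theta/p)^h\le p/6$, induction gives $X_j\le(2\theta/p)^j\le p/6<\kappa$ for all $j\le h$. Hence $(2\theta_h/p)^h>p/6$.

iii) As long as $X_{j-1}<\kappa$, Lemma~\ref{lem_g} gives $X_j\le(A\theta/p)X_{j-1}^2$, and so $X_j\le(A\theta/p)^{2^j-1}$. Hence $\theta_h\ge pE/A$. With $\theta=4Ap\lceil E\rceil$, it gives $X_j\ge\lceil E\rceil X_{j-1}^2$ as long as $X_{j-1}<\kappa$. Hence $\theta_h\le4Ap\lceil E\rceil$.

For the last claim, fix $0<l<p$ and let $\gamma=\gcd(l,p)$. As $k$ runs modulo $p$, the number $lk/p$ takes each multiple of $\gamma/p$ modulo $1$ exactly $\gamma$ times. So at most $2\varepsilon p$ values of $k$ satisfy $0<\|lk/p\|<\varepsilon$. Take $A_0=\lceil\ln^2p\rceil$ and $\varepsilon=1/(A_0l)$, and sum over $l$. At most $2p(1+\ln p)/A_0=O(p/\ln p)$ values of $k$ coprime to $p$ have $A>A_0$. This is a vanishing proportion, because Euler's function satisfies $\varphi(p)=\Omega(p/\ln\ln p)$ \cite[Theorem 328]{HW}. For the other values of $k$, $A=p^{o(1)}$ and $\kappa\ge p/A=p^{1-o(1)}$.

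iv) Take $X_j=2^{2^j+j-1}$ and stop when it reaches $\kappa$. Since $X_h\ge2^{2^h}\ge p$, this ladder has at most $h$ delays. We have $X_j/X_{j-1}^2=2^{3-j}$, so Lemma~\ref{lem_g} bounds its cost by $4Ap\sum_{j\ge1}2^{3-j}=32Ap$. Theorem~\ref{thm_time} on the ring gives the first claim. Conversely, if $B_h\le Cp$, then iii) gives $p/A\le\kappa\le(A(C+3))^{2^h-1}$. Taking logarithms twice gives the second claim.
\end{proof}

Two very close throughputs can thus behave quite differently. For $p=2k+1$ we have $\alpha=2$, and one gate balances the ring in linear time. For $p=2k-1$ we have $\alpha=p-2$, and $B_1=p^2/2+O(p)$.

\subsection{Extension to several critical components}
\label{ssec_several}

\begin{thm}[General case]
\label{thm_several}
Any strongly connected MG with throughput $0<k/p<1$ can be made self-balancing, at the same throughput, by adding one place for each primitive critical component and two places for each other one. For a ring with $2p$ places and $2k$ tokens, where $1<k<p-1$, two places are necessary.
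\end{thm}
\begin{proof}
Treat the components one after the other. In each, add a $1$-gate, and also a $0$-gate if it is not primitive. By Lemma~\ref{lem_gate}, the result satisfies the criterion of Theorem~\ref{thm_crit}.

The ring of the statement is not primitive. With one more place, it has exactly two cycles. If the throughput is unchanged, the criterion requires the new cycle to have delay $0$, to make the component primitive. It also requires this cycle to have delay $1$, which is impossible.
\end{proof}

We make no claim on place sizes in this generality, because there may be no regime that minimizes them all. Take two rings, each with two places and one token. Join a transition of the first to a transition of the second by two opposite places that hold ten tokens in all. When these transitions fire together, the two places can keep $1$ and $9$ tokens forever, or $9$ and $1$. No regime gives size $1$ to both.

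\section{Results and discussion}
\label{sec_disc}

In \cite{MdS}, the delays serve to compute one good execution. For an MG with one primitive critical component, the semigroup that they generate describes all regimes, from the best to the worst. Every start leads to the balanced regime exactly when this semigroup is $\N$, and a single place can make it so. With that place, the MG also returns to the balanced regime after any finite sequence of stalls, since stalls only lead to reachable markings.

A gate has latency $1$. If the corresponding wire is too long, the $1$-gate can be replaced by a separate cycle attached to $a$, with $\alpha$ places and $(k\alpha+1)/p$ tokens. This is a shift register local to one component, and Theorem~\ref{thm_crit} applies to it as well.

The results have three limits. First, the place sizes are those of the regimes. During the transient, the gates and the original places may hold more tokens. Second, the lower bound of Theorem~\ref{thm_opt} is matched on rings. On a general MG, the bound of Theorem~\ref{thm_time} also involves $n$ and the transient of the original graph, and we do not claim that the gates are the best ones for each given MG. Third, a factor $h$ remains between the two sides of Theorem~\ref{thm_opt}. It does not affect the exponents for fixed $h$, but the exact order of $B_h(k,p)$ for growing $h$ and arbitrary $k/p$ is left open.

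\end{document}
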